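# Continuous-time flows for interior eigenspaces and the cyclic polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real symmetric matrix with simple spectrum and let $2\le p<n$. We determine the eigenspaces of $A$ that can be spanned by exponentially attained limits, from a set of positive measure, of an orthogonally equivariant flow on $n\times p$ matrices that is affine in $A$. They correspond to the proper faces of the cyclic polytope $C(n,p)$. We also construct such a flow with $2m$ columns whose span, for sufficiently large gains and almost every initial condition, converges to the eigenspace of the $m$ nearest eigenvalues on each side of a given shift.

**Key words.** Principal subspace analysis, interior eigenspaces, continuous-time matrix flows, Grassmann manifold, Gale's evenness condition, quadratic eigenvalue problems.

## 1 Introduction

A flow on $\mathbb R^{n\times p}$ that depends affinely on a covariance matrix $A$ is the averaged equation of an online rule, obtained by substituting a sample $xx^T$ for $A$; see [OK85]. If the flow also favours no orthonormal basis of $\mathbb R^n$, we call it a *learning flow*. The flows of Oja [Oja89], Yoshizawa *et al.* [YHS01] and Manton *et al.* [MHM05] are of this kind. They compute eigenspaces at one end of the spectrum.

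Absil [Abs04] (see also [ALM07]) built the learning flow

$$\dot Y=\Pi_{Y^\perp}AY+Y(Y^TY)^{-1}(I-Y^TY)+Y(Y^TY)^{-1}[Y^TAY,N],\tag{1}$$

where $N=\operatorname{diag}(p,\dots,1)$ and $\Pi_{Y^\perp}$ is the orthogonal projector onto $\operatorname{span}(Y)^\perp$. Its three terms steer the span of $Y$, the shape $Y^TY$ and the remaining rotation. The first design requirement is that the span evolve on its own, as a flow on the Grassmann manifold. We ask what this requirement gives up. *Which eigenspaces can a learning flow with $p$ columns compute at all?*

The known routes to the middle of the spectrum use additional resources. Deflation [San89] and Möller's rule for an arbitrary eigenpair [Möl22] store all the preceding eigenvectors. The Rayleigh quotient flow [AMS02] is not affine in $A$, and neither is the folded spectrum method [WZ94], which uses $(A-\sigma I)^2$. The square can be avoided with an auxiliary vector, a device found in [SSM08] and [BPF+18], but this takes two columns per eigenvector.

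In this paper we answer the question for matrices with simple spectrum and for exponential convergence to an equilibrium. Order the eigenvalues and divide the indices of the wanted eigenvectors into maximal runs of consecutive integers. The least number of columns is then

$$\text{the number of eigenvectors}\;+\;\text{the number of odd runs containing neither }1\text{ nor }n.$$

For example, if $n=100$, two columns suffice for the span of the eigenvectors $v_{50},v_{51}$. The span of $v_{50},v_{52}$ needs four, and so does the span of $v_{50},v_{51},v_{52}$. With fewer columns, the initial conditions that succeed form a null set. With the stated number, a flow tuned to the approximate eigenvalues succeeds from almost every initial condition. For a band of $2m$ eigenvalues, $m$ on each side of a shift, we give a flow with $2m$ columns whose tuning needs only bounds on the spectrum. To our knowledge, the characterization and this flow are new.

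The tools are classical. Our obstruction rests on the sign of a determinant, as do the necessary conditions for integral control in [Mor85]. The convergence proof follows the treatment of damped second-order systems by Haraux and Jendoubi [HJ98]. The limits are located with a hyperbolic quadratic pencil, of the type studied by Duffin [Duf55].

Section 2 fixes the classes of flows. Section 3 shows that the Grassmann quotient excludes interior eigenspaces, and that a constant matrix inserted in (1) makes them stable. Section 4 proves the lower bound. Section 5 constructs the globally convergent flow and ends with the characterization, Theorem 5.4.

## 2 Two classes of matrix flows

**Definition 2.1** *Throughout, $A$ is a real symmetric $n\times n$ matrix with eigenvalues $\lambda_1>\dots>\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. For a nonempty $J\subseteq\{1,\dots,n\}$, let $\mathcal E_J=\operatorname{span}\{v_j:j\in J\}$. A* run *of $J$ is a maximal set of consecutive integers in $J$. It is* interior *if it contains neither $1$ nor $n$. The* cost *of $J$ is*

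$$c(J)=|J|+\#\{\text{interior runs of odd length}\}.$$

For $2\le p<n$, the cyclic polytope $C(n,p)$ is the convex hull of the points $(\lambda_k,\lambda_k^2,\dots,\lambda_k^p)$. By [Gal63, She68], $J$ is the vertex set of a proper face if and only if $c(J)\le p$. The proofs below do not use this interpretation.

Consider a $C^\infty$ system

$$\dot Y=F(Y,\xi),\qquad \dot\xi=g(Y,\xi)\tag{2}$$

on an open subset of $\mathbb R^{n\times p}\times\mathbb R^s$. The variable $\xi$ may hold eigenvalue estimates, lateral weights or anything else, and $g$ is arbitrary. The lower bound allows any $s$, while our constructions have $s=0$.

**Definition 2.2** *System (2) is a* learning flow *if $F=F(Y,\xi;A)$ is defined for all symmetric matrices $A$ on a common $O_n$-invariant domain, is affine in $A$, and satisfies*

$$F(UY,\xi;UAU^T)=UF(Y,\xi;A)\qquad\text{for all }U\in O_n.\tag{3}$$

*It is* of first degree *if $F=AY\,M(Y,\xi)+Y\,L(Y,\xi)$, where $M$ and $L$ are smooth $p\times p$ matrix functions that may depend on $A$ in any way.*

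We write $y_k=v_k^TY$ for the rows of $Y$ in the eigenbasis, $\mathbb R_*^{n\times p}$ for the matrices of full column rank, and $\Pi_Y=I-\Pi_{Y^\perp}$. A solution *converges exponentially* if its distance to a point of the domain is $O(e^{-\eta t})$ for some $\eta>0$.

We need two standard facts about an equilibrium $e$ of a $C^\infty$ vector field.

**(F1)** Suppose that the Jacobian at $e$ has an eigenvalue with positive real part. Then the points whose forward orbits stay in a small neighbourhood of $e$ lie in a $C^1$ submanifold of positive codimension [Shu87, Theorem III.7].

Countably many such neighbourhoods cover all equilibria of this kind, and the time-$t$ maps are diffeomorphisms onto their images. Hence the solutions converging to any of these equilibria start in a null set.

**(F2)** Suppose that the Jacobian has no such eigenvalue. Then there are $C^2$ coordinates $(a,b)$ centred at $e$ in which the system reads $\dot a=f(a)$, $\dot b=R(a,b)b$. Here the spectrum of $Df(0)$ lies on the imaginary axis and $R(0,0)$ is Hurwitz. This is the reduction theorem of [SSTC98, Chapter 5].

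## 3 Learning flows and the Grassmann manifold

In this section $s=0$, $p<n$, and the domain is $\mathbb R_*^{n\times p}$. Put $W_Y=\Pi_{Y^\perp}F(Y)$. By [Abs04, Theorem 3.1], $F$ induces a flow on the Grassmann manifold if and only if $W_{YK}=W_YK$ for all $Y$ and all invertible $K$.

**Theorem 3.1** *Every learning flow on $\mathbb R_*^{n\times p}$ has*

$$W_Y=\Pi_{Y^\perp}AY\,M(Y^TY),$$

*where $M$ does not depend on $A$. It induces a flow on the Grassmann manifold for every $A$ if and only if $M$ is a constant multiple of the identity.*

*Proof.* Fix $Y$ and an orthonormal basis $Y_\perp$ of $\operatorname{span}(Y)^\perp$. Then $Y_\perp^TF$ is an affine function of the three blocks $Y^TAY$, $Y_\perp^TAY$ and $Y_\perp^TAY_\perp$.

By (3) with $U=\Pi_Y-\Pi_{Y^\perp}$, this function is odd in the second block. It is therefore a linear function of that block alone. By (3) again, it commutes with left multiplication by $O_{n-p}$. Since orthogonal matrices span all square matrices, it is right multiplication by some matrix $M_Y$. Finally, (3) gives $M_{UY}=M_Y$, so $M_Y$ depends only on $G=Y^TY$.

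The Grassmann condition now reads $KM(K^TGK)=M(G)K$. The matrices with $K^TGK=G$ form a conjugate of $O_p$, so $M(G)$ must be scalar. Taking $K$ arbitrary shows that this scalar is constant. The converse is immediate. $\square$

Thus the first term of (1) is the only choice compatible with the quotient, up to a scalar $\mu$. The span at time $t$ is $e^{\mu tA}\operatorname{span}Y(0)$. For $\mu\ne0$ and almost every $Y(0)$, it tends to the rightmost or the leftmost eigenspace.

We now give up the quotient and keep the other two terms of (1):

$$\dot Y=\Pi_{Y^\perp}AYM+Y(Y^TY)^{-1}(I-Y^TY)+Y(Y^TY)^{-1}[Y^TAY,N].\tag{4}$$

Here $M$ is constant and block diagonal. Its blocks are copies of

$$M_0=\begin{pmatrix}1&2\\-2&-1\end{pmatrix},$$

possibly preceded by one block $(1)$ and possibly followed by one block $(-1)$.

**Theorem 3.2** *The equilibria of (4) are the matrices whose columns are orthonormal eigenvectors of $A$. Let $\theta_1,\dots,\theta_p$ be the corresponding eigenvalues. An equilibrium is exponentially stable if*

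*(i) $\theta_1>\dots>\theta_p$;*

*(ii) each block $M_0$ corresponds to two consecutive eigenvalues of $A$;*

*(iii) the blocks $(1)$ and $(-1)$, when present, correspond to $\lambda_1$ and $\lambda_n$.*

*Every other equilibrium is unstable.*

*Proof.* The three terms of (4) lie in complementary subspaces, so they vanish separately at an equilibrium. Since $M$ is invertible, this gives the first claim.

Let $Y_*$ be an equilibrium with span $\mathcal E_J$, and put $\Theta=\operatorname{diag}(\theta_i)$. Write

$$Y=Y_*(I+\Sigma+\Xi)+\sum_{k\notin J}v_ky_k,$$

with $\Sigma$ symmetric and $\Xi$ skew-symmetric. The linearization is block triangular:

$$\dot y_k=y_k(\lambda_kI-\Theta)M,\qquad \dot\Sigma=-2\Sigma,\qquad \dot\Xi_{ij}=-(\theta_i-\theta_j)(j-i)\,\Xi_{ij}+(\text{terms in }\Sigma).$$

The last block is stable when (i) holds and has a positive eigenvalue otherwise.

Assume (i). A copy of $M_0$ in positions $i,i+1$ gives a block of $(\lambda_kI-\Theta)M$ with

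$$\text{trace}=\theta_{i+1}-\theta_i<0,\qquad \det=3(\lambda_k-\theta_i)(\lambda_k-\theta_{i+1}).$$

This block has a positive eigenvalue if $\lambda_k$ lies between $\theta_{i+1}$ and $\theta_i$, and is Hurwitz otherwise. The scalar blocks give the eigenvalues $\lambda_k-\theta_1$ and $\theta_p-\lambda_k$. $\square$

The index sets that arise in Theorem 3.2 are exactly those with $|J|=c(J)=p$, that is, the facets of $C(n,p)$. No knowledge of the spectrum is needed to make them stable.

## 4 A parity obstruction

We next show that no flow in either class does better.

**Lemma 4.1** *Let $q$ be a nonzero real polynomial with $q(\lambda_j)=0$ for $j\in J$ and $q(\lambda_k)\ge0$ for $k\notin J$. Then $\deg q\ge c(J)$.*

*Proof.* Let $J'=\{k:q(\lambda_k)=0\}$. Choose $r$ of degree less than $|J'|\le\deg q$ with $r(\lambda_k)=0$ for $k\in J$ and $r(\lambda_k)=1$ for $k\in J'\setminus J$. After replacing $q$ by $q+\epsilon r$ with $\epsilon>0$ small, we may assume that $q(\lambda_k)>0$ for all $k\notin J$.

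Between the two eigenvalues that flank an interior run, $q$ then has an even number of zeros, counted with multiplicity. So every odd interior run forces one additional zero. $\square$

**Lemma 4.2** *Let (2) be a learning flow or a flow of first degree. Let $(Y_*,\xi_*)$ be an equilibrium with $\operatorname{span}(Y_*)=\mathcal E_J$ and $|J|\le n-2$. Then there is a real $p\times p$ pencil $T(\lambda)=\lambda M+L$ such that*

*(i) for $k\notin J$, the linearized equation of the row $y_k$ is $\dot y_k=y_kT(\lambda_k)$;*

*(ii) for $j\in J$, the matrix $T(\lambda_j)$ is singular.*

*Proof.* A flow of first degree satisfies $\dot y_k=y_k(\lambda_kM+L)$ exactly. At the equilibrium, $y_k\neq0$ precisely when $k\in J$. Both claims follow on evaluating $M$ and $L$ there.

Consider now a learning flow. Let $A_\mu=\sum_i\mu_iv_iv_i^T$ and $k\notin J$. The reflection $I-2v_kv_k^T$ commutes with $A_\mu$, so by (3) the function $v_k^TF(Y,\xi;A_\mu)$ vanishes whenever $y_k=0$. Its differential at $(Y_*,\xi_*)$ therefore has the form $y_kT_k(\mu)$, with $T_k$ affine in $\mu$.

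Every permutation of the vectors $v_k$, $k\notin J$, fixes $Y_*$. Hence (3) gives

$$T_k(\mu)=\mu_kM_1+\Big(\sum_{i\notin J,\ i\ne k}\mu_i\Big)M_2+L_0,$$

where $M_1$, $M_2$ and $L_0$ do not depend on $k$, and $L_0$ involves only the $\mu_j$ with $j\in J$. This proves (i), with $M=M_1-M_2$ and $L=L_0+M_2\sum_{i\notin J}\lambda_i$.

For (ii), take $j\in J$ and $k\notin J$, and put $U_t=\exp t(v_kv_j^T-v_jv_k^T)$. By (3), $F(U_tY_*,\xi_*;U_tAU_t^T)=0$ for all $t$. Let $F_1$ be the linear part of the map $A\mapsto F(Y_*,\xi_*;A)$. Differentiating at $t=0$ and multiplying by $v_k^T$ gives

$$v_j^TY_*\,T(\lambda_k)=(\lambda_k-\lambda_j)\,r_j,\qquad r_j=v_k^TF_1(v_kv_j^T+v_jv_k^T).$$

By the permutation symmetry, $r_j$ does not depend on $k$. The affine functions $v_j^TY_*T(\lambda)$ and $(\lambda-\lambda_j)r_j$ thus agree at two or more points, hence everywhere. So the nonzero row $v_j^TY_*$ is annihilated by $T(\lambda_j)$. $\square$

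**Theorem 4.3** *Let (2) be a learning flow or a flow of first degree, and let $c(J)>p$. Then the solutions that converge exponentially to a point with $\operatorname{span}(Y)=\mathcal E_J$ start in a null set. For limits at which $\det T(\lambda)\not\equiv0$, the word "exponentially" can be omitted.*

*Proof.* Let $\mathcal Z$ be the set of equilibria with span $\mathcal E_J$, and let $e\in\mathcal Z$. Then $|J|\le p<c(J)$, so $J$ has an interior run and Lemma 4.2 applies.

The polynomial $q(\lambda)=\det(-T(\lambda))$ has degree at most $p$ and vanishes at $\lambda_j$ for $j\in J$. By Lemma 4.1, either $q\equiv0$ or $q(\lambda_k)<0$ for some $k\notin J$. Since $\det(\rho I-T(\lambda_k))\to+\infty$ as $\rho\to+\infty$, there are $k\notin J$, $\rho\ge0$ and $w\ne0$ with

$$T(\lambda_k)w=\rho w.$$

If $q\not\equiv0$, we can take $\rho>0$. The linear form $\ell(Y,\xi)=v_k^TYw$ vanishes on $\mathcal Z$, and it is a left eigenvector of the Jacobian at $e$ with eigenvalue $\rho$. The last assertion of the theorem now follows from (F1).

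For the first assertion, fix $\eta>0$. We claim that $e$ has a neighbourhood $\mathcal U$ with the following property: the solutions that stay in $\mathcal U$ and approach a point of $\mathcal Z\cap\mathcal U$ with error $O(e^{-\eta t})$ start in a null set. This suffices, since we can cover $\mathcal Z$ by countably many such neighbourhoods, take preimages under the time-$t$ maps for integer $t$, and let $\eta=1,\frac12,\frac13,\dots$

If the Jacobian has an eigenvalue with positive real part, the claim is (F1). Otherwise $\rho=0$, and we use the coordinates of (F2). The form $\ell$ vanishes on the range of the Jacobian, hence on the stable subspace. It is therefore nonzero on the centre subspace. So near $0$ the set

$$\mathcal N=\{a:\ell(a,0)=0\}$$

is a hypersurface.

Since $Df(0)$ has imaginary spectrum, there is an inner product for which $\langle Df(a)h,h\rangle\ge-\frac\eta2\|h\|^2$ on a small ball. Let $\mathcal U$ be a product of balls, so small that this inequality holds and $R$ is invertible. Every point of $\mathcal Z\cap\mathcal U$ then has the form $(a_*,0)$ with $a_*\in\mathcal N$ and $f(a_*)=0$. A solution that stays in $\mathcal U$ satisfies

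$$\|a(t)-a_*\|\ge e^{-\eta t/2}\|a(0)-a_*\|.$$

An error $O(e^{-\eta t})$ therefore forces $a(0)=a_*\in\mathcal N$. This proves the claim. $\square$

**Remark 4.4** The obstruction concerns flows that come to rest. For $p\ge2$ and a known spectrum, periodic gains remove it.

Consider $\dot Y=AYM(t)+YL(t)$ with piecewise constant periodic gains. Over one period, $y_k$ is multiplied by a product $P_k$ of matrices $\exp(\lambda_kM_i+L_i)$. For matrix units $E_{ab}$ with $a\ne b$,

$$e^{t\lambda E_{aa}}\,e^{\beta E_{ab}}\,e^{-t\lambda E_{aa}}=I+\beta e^{t\lambda}E_{ab}.$$

Sums of exponentials interpolate arbitrary values at the $\lambda_k$, and elementary matrices generate $SL_p$. So every tuple $(P_1,\dots,P_n)\in SL_p^n$ can be realized.

Let $|J|\le p$ and take $P_k=I$ for $k\notin J$. For the $i$th element $k$ of $J$, let $P_k$ be diagonal, with $i$th entry $2^{p-1}$ and all other entries $\frac12$. Add a scalar to $L$ so as to divide every $P_k$ by $2^{p-1}$. Sampled once per period, almost every solution then converges to a matrix with span $\mathcal E_J$.

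## 5 A new flow for interior eigenspaces

The flow (4) has many attractors, and Theorem 3.2 is local. We now construct a flow that selects one eigenspace globally.

Write $Y=[X\,|\,Z]$ with $X\in\mathbb R_*^{n\times m}$ and $Z\in\mathbb R^{n\times m}$. Let $\sigma$ be a real number that is not an eigenvalue of $A$, and consider

$$\dot X=-\Pi_{X^\perp}(A-\sigma I)Z,\qquad \dot Z=(I+\kappa\Pi_X)(A-\sigma I)X-\gamma Z,\tag{5}$$

where

$$\kappa\ge0,\qquad \gamma>\sqrt{1+\kappa}\;\|A-\sigma I\|_2.\tag{6}$$

This is a learning flow of first degree. For $\kappa=0$ it is the folded spectrum method with an auxiliary block $Z$, and that block adds nothing to the limiting span in general. The term in $\kappa$ makes $Z$ contribute $m$ further dimensions.

The shape $X^TX$ is constant along (5), and the flow commutes with $(X,Z)\mapsto(XK,ZK)$ for invertible $K$. In the lemmas and proofs we may therefore assume $X^TX=I$. After shifting $A$, we also assume $\sigma=0$. With $B=X^TAX$ and $H=X^TAZ$, system (5) becomes

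$$\dot X=-AZ+XH,\qquad \dot Z=AX+\kappa XB-\gamma Z.\tag{7}$$

On the Stiefel manifold $\{X^TX=I\}$, with the Frobenius inner product, define

$$\Phi(X)=\tfrac12\operatorname{trace}(X^TA^2X)+\tfrac\kappa4\operatorname{trace}(B^2).$$

The gradient of $\Phi$ is $\Gamma=\Pi_{X^\perp}(A^2X+\kappa AXB)$.

**Lemma 5.1** *Under (6), every solution of (7) converges to an equilibrium $(X_*,Z_*)$. The convergence is exponential if $X_*$ is a nondegenerate critical point of $\Phi$.*

*Proof.* The equation for $Z$ shows that solutions are bounded and exist for all $t\ge0$. It also gives $\limsup\|Z\|_2\le(1+\kappa)\|A\|_2/\gamma$. By (6), there is $\delta>0$ such that $\|H\|_2\le\gamma-\delta$ for large $t$.

Differentiate the first equation of (7), substitute the second, and use $AZ=XH-\dot X$. Since $X^T\dot X=0$, we obtain

$$\Pi_{X^\perp}\ddot X=-\Gamma-\dot X(\gamma I-H).\tag{8}$$

Thus $X$ moves exactly as a damped particle in the potential $\Phi$. Put

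$$E=\Phi+\tfrac12\|\dot X\|^2+\epsilon\langle\Gamma,\dot X\rangle,\qquad r=\|\dot X\|+\|\Gamma\|.$$

By (8),

$$\dot E=-\langle\dot X(\gamma I-H),\dot X\rangle+\epsilon\Big(\langle\dot\Gamma,\dot X\rangle-\|\Gamma\|^2-\langle\Gamma,\dot X(\gamma I-H)\rangle\Big).$$

Since $\|\dot\Gamma\|=O(\|\dot X\|)$, a small $\epsilon>0$ gives $\dot E\le-c_1r^2$ for large $t$, with $c_1>0$. Hence $E$ decreases to a limit $E_\infty$ and $r$ is square integrable. As $r$ is Lipschitz in $t$, we have $r\to0$, and so $\Phi\to E_\infty$.

The function $\Phi$ is analytic on a compact manifold. Łojasiewicz's inequality [Loj84] therefore provides $\vartheta\in[\frac12,1)$ such that $|\Phi-E_\infty|^\vartheta\le c_2\|\Gamma\|$ near the level set $\Phi=E_\infty$. Consequently $(E-E_\infty)^\vartheta\le c_3r$ for large $t$. As long as $E>E_\infty$,

$$-\frac d{dt}(E-E_\infty)^{1-\vartheta}\ge c_4r,\qquad c_4>0.$$

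If $E$ reaches $E_\infty$, then $r=0$ from that time on. In both cases

$$\int_t^\infty\|\dot X\|\le c_4^{-1}(E(t)-E_\infty)^{1-\vartheta}.$$

So $X$ converges, and by (7) so does $Z$.

Near a nondegenerate critical point we may take $\vartheta=\frac12$. Then $\dot E\le-c_1c_3^{-2}(E-E_\infty)$, and $E$, $X$ and $Z$ converge exponentially. $\square$

At an equilibrium, define

$$C=X^TA^2X+\kappa B^2,\qquad Q(\lambda)=\lambda^2I+\kappa\lambda B-C.$$

The matrix $C$ is positive definite.

**Lemma 5.2** *Under (6), every equilibrium of (7) has $\operatorname{span}(Y)=\mathcal E_J$ for some $J$, and $Q(\lambda_j)$ is singular for $j\in J$. For $k\notin J$ the following hold.*

*(i) If $Q(\lambda_k)$ has a negative eigenvalue, then the Jacobian has a positive eigenvalue.*

*(ii) If $Q(\lambda_k)$ is positive definite, then $y_k$ decays exponentially along every solution that converges to this equilibrium.*

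*Proof.* The equilibrium equations are

$$AX=\gamma Z-\kappa XB,\qquad AZ=XH,\tag{9}$$

and they imply $H=C/\gamma$. By (9), the span of $Y$ is invariant under $A$, so it equals some $\mathcal E_J$.

Write $y_k=(x_k,z_k)$. Then (9) gives $\gamma z_k=x_k(\lambda_kI+\kappa B)$ and $x_kQ(\lambda_k)=0$. For $j\in J$ we have $y_j\neq0$, hence $x_j\ne0$, and $Q(\lambda_j)$ is singular.

Along any solution,

$$\dot x_k=-\lambda_kz_k+x_kH,\qquad \dot z_k=x_k(\lambda_kI+\kappa B)-\gamma z_k.\tag{10}$$

For $k\notin J$, the linearized equation of $y_k$ is (10) with $B$ and $H$ frozen at their equilibrium values. Since $\lambda_k\ne0$, it is equivalent to

$$\ddot x_k+\dot x_kD+x_kQ(\lambda_k)=0,\qquad D=\gamma I-C/\gamma.$$

The matrix $D$ is symmetric, and it is positive definite by (6).

In case (i), the least eigenvalue of $\rho^2I+\rho D+Q(\lambda_k)$ is negative at $\rho=0$ and positive for large $\rho$. It vanishes at some $\rho>0$, which is then an eigenvalue of the Jacobian.

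In case (ii), the frozen system has positive definite damping and stiffness, so it is exponentially stable. The coefficients of the linear system (10) converge to the frozen ones, so its solutions also decay exponentially. $\square$

**Theorem 5.3** *Let $A$ be as in Definition 2.1, let $\sigma$ not be an eigenvalue of $A$, and consider (5) under condition (6).*

*(i) Let $\lambda_j>\sigma>\lambda_{j+1}$ with $m\le j\le n-m$, and suppose that*

$$1+\kappa>\max\left\{\frac{\lambda_{j-m+1}-\sigma}{\sigma-\lambda_{j+1}},\ \frac{\sigma-\lambda_{j+m}}{\lambda_j-\sigma}\right\}.\tag{11}$$

*Then, for almost every initial condition, $Y(t)$ converges to a basis of $\operatorname{span}(v_{j-m+1},\dots,v_{j+m})$, and $\operatorname{span}Y(t)$ converges exponentially. If $m=1$, then $Y(t)$ itself converges exponentially.*

*(ii) Let $m=1$ and $\kappa=0$, and let $\lambda_j$ be the unique eigenvalue nearest to $\sigma$. Then almost every solution converges exponentially to a matrix with span $\mathbb Rv_j$.*

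*Proof.* By Lemma 5.1, Lemma 5.2 and (F1), almost every solution converges to an equilibrium with span $\mathcal E_J$ such that

$$Q(\lambda_k)\text{ is singular for }k\in J,\qquad Q(\lambda_k)\succeq0\text{ for }k\notin J.\tag{12}$$

We first identify $J$ in case (i). On each of the half-lines $\pm\lambda>0$, the matrix

$$Q(\lambda)/|\lambda|=|\lambda|I\pm\kappa B-C/|\lambda|$$

increases strictly with $|\lambda|$. So does each of its $m$ ordered eigenvalues. Hence $Q$ is singular at no more than $m$ points of each half-line. Moreover, if $Q$ is positive semidefinite at some point, it is positive definite farther out. By (12), $J$ therefore consists of the indices of the $m_+$ positive and the $m_-$ negative eigenvalues nearest to $0$, with $m_\pm\le m$.

Suppose that $m_-<m$. Then there is a unit vector $u\in\mathbb R^m$ with $x_ku=0$ for the $m_-$ indices $k\in J$ that have $\lambda_k<0$. The unit vector $Xu$ lies in the positive eigenspace of $A$, so $\beta=u^TBu\ge\lambda_j>0$. Also

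$$u^TCu=\|AXu\|^2+\kappa\|Bu\|^2\ge(1+\kappa)\beta^2.$$

For $\lambda=\lambda_{j+m}<0$, condition (11) now gives

$$u^TQ(\lambda)u\le\lambda^2+\kappa\lambda\beta-(1+\kappa)\beta^2=(\lambda-\beta)\big(\lambda+(1+\kappa)\beta\big)<0.$$

Since $j+m\notin J$, this contradicts (12). Hence $m_-=m$. The same argument with signs reversed gives $m_+=m$.

The limit thus has rank $2m$ and the stated span. The eigenvalues indexed by $J$ account for all the singular points of $Q$, so $Q(\lambda_k)$ is positive definite for $k\notin J$. By Lemma 5.2(ii), the span converges exponentially.

In case (ii), $Q(\lambda)=\lambda^2-C$. Then (12) says that $\lambda_k^2$ attains its minimum at every $k\in J$. So $J=\{j\}$, and $Q(\lambda_k)>0$ for $k\neq j$.

It remains to prove exponential convergence of $Y(t)$ when $m=1$. On vectors $h\perp X_*$, the Hessian of $\Phi$ on the sphere is

$$\sum_kQ(\lambda_k)(v_k^Th)^2+2\kappa(h^TAX_*)^2.$$

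This form is nonnegative, and it can vanish only for $h\in\mathcal E_J$. In case (ii), this forces $h=0$. In case (i), (11) gives $\kappa>0$, so $h$ must also be orthogonal to $AX_*$. As $\mathcal E_J=\operatorname{span}(X_*,AX_*)$, again $h=0$. The critical point is therefore nondegenerate, and Lemma 5.1 applies. $\square$

In case (i), the individual eigenpairs can be recovered from the limit without further access to $A$. In the normalization of (7), the equations (9) give

$$AY=Y\begin{pmatrix}-\kappa B&H\\ \gamma I&0\end{pmatrix},\qquad B=\frac{\gamma}{1+\kappa}X^TZ,\qquad H=(\gamma Z-\kappa XB)^TZ.$$

The $2m\times2m$ matrix shown is determined by $Y^TY$. So the shape, which (1) drives to the identity, here stores the eigenvalues.

We can now answer the question of Section 1.

**Theorem 5.4** *Let $A$ be a real symmetric $n\times n$ matrix with simple spectrum, let $J\subseteq\{1,\dots,n\}$ be nonempty, and let $p\ge1$. The following are equivalent.*

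*(i) $c(J)\le p$. For $2\le p<n$, this means that $J$ is the vertex set of a proper face of $C(n,p)$.*

*(ii) Some learning flow or flow of first degree with $p$ columns converges exponentially, from a set of initial conditions of positive measure, to limits with span $\mathcal E_J$.*

*(iii) There is a learning flow of first degree with no auxiliary variables, defined on an open subset of $\mathbb R^{n\times p}$ of full measure, with the following property. For every symmetric $A'$ whose ordered eigenvalues are close enough to those of $A$, almost every solution converges exponentially to a matrix spanning the eigenspace of $A'$ indexed by $J$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 4.3.

Assume (i). Divide each run of $J$ into pairs of consecutive indices, leaving one index over if the run is odd. In an odd run that is not interior, let the leftover index be $1$ or $n$. Assign separate columns to the pieces as follows.

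- A pair $\{j,j+1\}$ receives two columns. They follow (5) with $m=1$, $\kappa=1$ and $\sigma=(\lambda_j+\lambda_{j+1})/2$.
- A leftover index $j$ of an interior run receives two columns. They follow (5) with $m=1$, $\kappa=0$ and $\sigma\ne\lambda_j$ close to $\lambda_j$.
- A leftover index $1$ or $n$ receives one column $u$. It follows $\dot u=\Pi_{u^\perp}Au$ or $\dot u=-\Pi_{u^\perp}Au$, respectively.

In the first two cases, choose $\gamma$ to satisfy (6). This uses $c(J)$ columns. Any remaining columns follow $\dot u=-u$.

Theorem 5.3 covers the first two kinds of pieces. For the third kind,

$$u(t)=\|u(0)\|\,\frac{e^{\pm tA}u(0)}{\|e^{\pm tA}u(0)\|},$$

which converges exponentially to a nonzero multiple of $v_1$ or $v_n$ for almost every $u(0)$. So almost every solution of the product flow converges exponentially to a matrix with span $\mathcal E_J$. All the hypotheses used are strict inequalities on the eigenvalues, so they continue to hold for $A'$. $\square$

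## 6 Conclusion

A learning flow that descends to the Grassmann manifold can compute only the rightmost or the leftmost eigenspace. Without that requirement, and for simple spectrum and exponential convergence, the eigenspace $\mathcal E_J$ needs exactly $c(J)$ columns (Theorem 5.4). Under (6) and (11), the flow (5) finds a band of $2m$ eigenvectors with $2m$ columns.

These results concern the differential equations. We have not proved convergence of the associated stochastic rules, nor determined the global behaviour of (4).
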